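# Optimal Rates for Misspecified Variational Inequalities without Slater's Condition or Strongly Monotone Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone variational inequalities (VIs) whose operator and smooth convex constraints depend on a parameter defined by a secondary VI. Dey, Ahmadi, Yazdandoost Hamedani and Jalilzadeh proved an $\mathcal O(1/K)$ rate for infeasibility and a relaxed Minty gap, assuming Slater's condition and a strongly monotone secondary VI. We obtain this rate without either assumption, for the larger Stampacchia gap, and with the same oracles. The constraints need only be consistent, and the secondary VI need only be monotone with a Hölderian error bound of order $1+p\le 3/2$. Under Slater's condition the order may be as large as $2$, and the output satisfies the true constraints exactly. More generally, for a fixed number of constraints, Slater margin $\sigma\ge0$, permitted infeasibility $\tau\ge0$ with $\sigma+\tau>0$, and any $p\ge0$, the deterministic oracle complexity of reaching gap $\epsilon$ is
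$$\Theta\Big(\epsilon^{-1}+\big((\sigma+\tau)\epsilon\big)^{-\max\{p,1/2\}}\Big).$$
The upper bound rests on a cutting-plane search over multipliers whose cost has no logarithmic overhead in $\epsilon$.

## 1 Introduction

The data of an equilibrium model often have to be estimated while the equilibrium is being computed. Following Dey et al. [1], we seek $x^*\in\mathcal X(\theta^*)$ such that
$$F(x^*,\theta^*)^\top(y-x^*)\ge0\quad\forall y\in\mathcal X(\theta^*)\triangleq\{x\in X\mid f_j(x,\theta^*)\le0,\ j=1,\dots,J\}.\tag{Misspecified VI}$$
The unknown parameter belongs to the solution set of a secondary VI,
$$\theta^*\in\Theta^*\triangleq\{\theta\in\Theta\mid H(\theta)^\top(\vartheta-\theta)\ge0\ \ \forall\vartheta\in\Theta\}.$$
Projections onto $X$ and $\Theta$ are available, but projections onto $\mathcal X(\theta)$ are not.

Theorem 4.5 of [1] gives an $\mathcal O(1/K)$ bound on the infeasibility and on the Minty gap over an enlarged feasible set. Slater's condition supplies the multiplier used in its proof, and strong monotonicity of $H$ makes the learning errors summable. This paper determines the optimal rate when these two assumptions are weakened.

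### 1.1 Literature Review

**Misspecified problems.** Coupled learning and computation was studied for VIs by Jiang and Shanbhag [2] and Ahmadi and Shanbhag [3], for conic programs by Aybat et al. [4], and for saddle points by Ahmadi and Yazdandoost Hamedani [5]. The last work also obtains an $\mathcal O(1/\sqrt K)$ rate for a formulation with several learning solutions. For VIs with misspecified nonlinear constraints, [1] is the best result we know of.

**VIs with known functional constraints.** Boob et al. [6] obtain complexity $\mathcal O(1/\epsilon)$ when multipliers exist. Under Slater's condition, the parameter-free method of Wu et al. [7] uses $\mathcal O(1/\epsilon)$ operator values and $\mathcal O(\epsilon^{-1/2})$ constraint gradients. Zhang et al. [8] avoid multiplier information at the price of $\mathcal O(\epsilon^{-2})$ quadratic programs. The extragradient variant of Yao et al. [9] has an $\mathcal O(1/K)$ gap, but its infeasibility bound does not vanish. These results concern the Minty gap over the unenlarged feasible set.

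**Cutting planes on multipliers.** Xu [10] showed that convex minimization with few constraints is, up to logarithms, as easy as unconstrained minimization. Primal solutions can be recovered from cutting-plane runs through accuracy certificates [11, 12]. Closest to our multiplier search is the work of Fomin and Gasnikov [13], who avoid accurate inner solves for saddle problems with a strongly convex block and a low-dimensional block. They track lower bounds on the optimal value, which a general VI does not have.

### 1.2 Research Gap and Our Contribution

Without a constraint qualification, the multipliers of the $\epsilon$-enlarged problem can be of order $1/\epsilon$. Primal-dual bounds that grow linearly with the multiplier then give $\epsilon^{-2}$. We prove the following.

1. The $\mathcal O(1/K)$ rate of [1] holds with no constraint qualification, with a merely monotone $H$ satisfying an error bound of order at most $3/2$, and for the Stampacchia gap (Corollary 4.7).
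2. Under the assumptions of [1], the infeasibility can be made zero at the same gap rate.
3. For fixed $J$, our complexity bound is optimal jointly in the accuracy, the Slater margin and the permitted infeasibility, for every order of the error bound (Theorems 4.6 and 5.1).

**Table 1.** Complexity for a fixed number of constraints. Here $\mathcal X_\tau$ is the set of points with infeasibility at most $\tau$.

| Reference | Qualification | Secondary VI | Gap | Infeasibility | Oracle calls |
|---|---|---|---|---|---|
| [6] | multipliers exist | absent | Minty on $\mathcal X_0$ | $\epsilon$ | $\mathcal O(\epsilon^{-1})$ |
| [7] | Slater | absent | Minty on $\mathcal X_0$ | $\epsilon$ | $\mathcal O(\epsilon^{-1})$ |
| [1] | Slater | strongly monotone | Minty on $\mathcal X_\epsilon$ | $\epsilon$ | $\mathcal O(\epsilon^{-1})$ |
| **This work** | **none** | error bound | Stampacchia on $\mathcal X_\epsilon$ | $\epsilon$ | $\Theta(\epsilon^{-\max\{1,2p\}})$ |
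| **This work** | Slater | error bound | Stampacchia on $\mathcal X_0$ | **0** | $\Theta(\epsilon^{-\max\{1,p\}})$ |

The main new tool is Lemma 4.3. It uses monotonicity to show that only a few rounds of a multiplier search need accurate inner solutions, however large the multiplier set is. We combine it with known techniques: accelerated mirror-prox [14], shallow ellipsoid cuts [15], recursive regularization [16, 17], restarted proximal points [18], and resisting oracles [19, 20].

Our method has nested loops, whereas that of [1] has a single loop, and our bound carries a factor $J^3\log^3(2J)$. It also requires bounds on the problem constants. The results are theoretical, and we report no experiments.

### 1.3 Motivating Example

Consider the Cournot market of [1], in which the price is $a-b^*\sum_i x_i$ and the slope $b^*$ is fitted to data. The Slater margin of a price cap tends to zero as the cap approaches the price at full capacity. It equals zero if the regulator prescribes the price exactly.

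Strong monotonicity can fail as well. If exact observations are fitted with the loss $|\cdot|^{2+p}$, then $H(b)$ is a positive multiple of $|b-b^*|^p(b-b^*)$. For $p>0$ this operator is not strongly monotone, but it has an error bound of order $1+p$.

**Outline of the paper.** Section 2 states the assumptions, Section 3 the method, Section 4 the upper bounds, and Section 5 the lower bounds. The longer proofs are in the Appendix.

## 2 Preliminaries and Assumptions

**Notation.** Norms are Euclidean. We write $\Pi_Z$ for the projection onto $Z$, $\mathcal N_Z$ for its normal cone, $[\cdot]_+$ for the positive part, and $f=(f_1,\dots,f_J)^\top$.

**Assumption 2.1.** There are constants $L,M,D\ge1$, $\mu_H>0$, $p\ge0$ and $\sigma\in[0,1]$ such that the following hold on $X\times\Theta$.

(i) The sets $X\subset\mathbb R^n$ and $\Theta\subset\mathbb R^m$ are nonempty, convex and compact, with diameters at most $D$.

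(ii) $F$ is monotone in $x$ and $L$-Lipschitz in each argument, and $\|F\|\le M$.

(iii) Each $f_j(\cdot,\theta)$ is convex with $L$-Lipschitz gradient, each $f_j(x,\cdot)$ is $L$-Lipschitz, and $|f_j|\le M$.

(iv) $H$ is monotone and $L$-Lipschitz, and
$$\mu_H\operatorname{dist}(\theta,\Theta^*)^{1+p}\le\operatorname{dist}\big(0,H(\theta)+\mathcal N_\Theta(\theta)\big)\quad\forall\theta\in\Theta .$$

(v) For each $\theta^*\in\Theta^*$ there is $\hat x\in X$ with $f_j(\hat x,\theta^*)\le-\sigma$ for all $j$.

For $\sigma=0$, part (v) says only that the problem is feasible. The assumptions of [1] imply Assumption 2.1 with $p=0$ and $\sigma>0$. The set $\Theta^*$ need not be a singleton.

Let $G$ be continuous and monotone on a compact convex set $Z$, and let $\varphi$ be continuous and convex. A solution of $\mathrm{VI}(G,\varphi)$ is a point $x^*\in Z$ that minimizes $y\mapsto G(x^*)^\top y+\varphi(y)$ over $Z$. One exists by Kakutani's theorem. The next definition adapts the certificates of [11].

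**Definition 2.1 (Certified point).** For a finitely supported probability distribution $\pi$ on $Z$ with mean $x$, let
$$\Psi_\pi(y)\triangleq\mathbb E_{z\sim\pi}\big[G(z)^\top(z-y)\big]+\varphi(x)-\varphi(y).$$
The point $x$ is *$\eta$-certified for $\varphi$* if $\Psi_\pi\le\eta$ on $Z$ for some such $\pi$.

**Lemma 2.1.** (a) If $x$ is $\eta$-certified for $\varphi$ and $x'$ is $\eta'$-certified for $\varphi'$, with the same $G$, then
$$\varphi(x)-\varphi(x')+\varphi'(x')-\varphi'(x)\le\eta+\eta'.$$
(b) If $\varphi$ is $\mu$-strongly convex, $x^*$ solves $\mathrm{VI}(G,\varphi)$, and $\pi$ has mean $x$, then
$$\Psi_\pi(x^*)\ge G(x^*)^\top(x-x^*)+\varphi(x)-\varphi(x^*)\ge\tfrac\mu2\|x-x^*\|^2.$$

*Proof.* For (a), evaluate the two certificates at $x'$ and $x$, respectively, and add. The operator terms sum to $\mathbb E_{z\sim\pi}\mathbb E_{z'\sim\pi'}(G(z)-G(z'))^\top(z-z')\ge0$. In (b), the first inequality is monotonicity. The second holds because $x^*$ minimizes a $\mu$-strongly convex function. ∎

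## 3 Proposed Method

**Metrics.** For $\tau\ge0$ let $\mathcal X_\tau\triangleq\{x\in X\mid\mathbf 1^\top[f(x,\theta^*)]_+\le\tau\}$, and define
$$\mathrm{Gap}_\tau(x)\triangleq\sup_{y\in\mathcal X_\tau}F(y,\theta^*)^\top(x-y),\qquad \mathrm{SGap}_\tau(x)\triangleq\sup_{y\in\mathcal X_\tau}F(x,\theta^*)^\top(x-y).$$
The first is the relaxed gap of [1], and the second is its Stampacchia counterpart. By monotonicity, $\mathrm{Gap}_\tau\le\mathrm{SGap}_\tau$. We seek $x\in\mathcal X_\tau$ with $\mathrm{SGap}_\tau(x)\le\epsilon$. For $\tau=\epsilon$, such a point is an $\epsilon$-approximate solution in the sense of [1].

The enlargement matters when Slater's condition fails. Take $X=[-1,1]^2$, $F\equiv(-1,-1)$ and $f(x)=x_1^2$. The point $(\sqrt\epsilon,1-\sqrt\epsilon)\in\mathcal X_\epsilon$ has $\mathrm{Gap}_0=0$ but $\mathrm{Gap}_\epsilon=\sqrt\epsilon$.

**Penalty.** Fix $\epsilon\in(0,1]$ and $\tau\in[0,1]$ with $s\triangleq\sigma+\tau>0$. Set
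$$\rho=\frac{4MD}{s},\quad\zeta=\frac{\epsilon}{6\rho},\quad t=\tau-3\zeta,\quad\delta=\frac{\zeta}{JL},\quad\Gamma=L+\rho J(L+4M).\tag{1}$$
Note that $\zeta\le s/24$ and $|t|\le1$. Define the signed infeasibility
$$w(x,\theta)\triangleq\max\{a^\top f(x,\theta)\mid a\in[0,1]^J,\ \mathbf 1^\top a\ge1\}.$$
It is convex in $x$. It equals $\mathbf 1^\top[f]_+$ if some $f_j\ge0$, and $\max_jf_j$ otherwise. Hence $\mathcal X_\tau=\{x\in X\mid w(x,\theta^*)\le\tau\}$ and $w(\hat x,\theta^*)\le-\sigma$.

Given an estimate $\hat\theta\in\Theta$, put $G=F(\cdot,\hat\theta)$ and
$$P(x)\triangleq\rho\,[w(x,\hat\theta)-t]_+=\max_{\lambda\in\Lambda}\lambda^\top g(x).$$
For $J\ge2$ we take $d=J+1$, $g=(f(\cdot,\hat\theta),-t)$ and
$$\Lambda=\Big\{\lambda\in\mathbb R^d\ \Big|\ 0\le\lambda_j\le\lambda_d\le\rho\ \ (j\le J),\ \ \textstyle\sum_{j\le J}\lambda_j\ge\lambda_d\Big\}.$$
For $J=1$ we take $d=1$, $g=f_1(\cdot,\hat\theta)-t$ and $\Lambda=[0,\rho]$.

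For each $\lambda\in\Lambda$, the function $\lambda^\top g$ is convex, has $\rho JL$-Lipschitz gradient, and satisfies $|\lambda^\top g|\le2\rho JM$. The set $\Lambda$ contains a cube of side $\rho/5$; for $J\ge2$, one is $[0.5\rho,0.7\rho]^J\times[0.8\rho,\rho]$.

**Inner method.** With the multiplier fixed, we use a fixed-horizon form of accelerated mirror-prox [14]. In Algorithm 1, $G$ is any monotone $L_G$-Lipschitz operator on $Z$, and $\varphi$ is convex with $L_\varphi$-Lipschitz gradient.

> **Algorithm 1 (Accelerated mirror-prox).** Given $x_0=u_0\in Z$ and $N$, set $\beta=NL_G+2L_\varphi$. For $k=1,\dots,N$, with $\alpha_k=2/(k+1)$:
>
> 1. $\tilde x_k=(1-\alpha_k)x_{k-1}+\alpha_ku_{k-1}$.
> 2. $z_k=\Pi_Z[u_{k-1}-\frac k\beta(G(u_{k-1})+\nabla\varphi(\tilde x_k))]$.
> 3. $u_k=\Pi_Z[u_{k-1}-\frac k\beta(G(z_k)+\nabla\varphi(\tilde x_k))]$.
> 4. $x_k=(1-\alpha_k)x_{k-1}+\alpha_kz_k$.

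**Multiplier search.** Let $q$ be a quadratic with Hessian $\mu I$, where $0<\mu\le L$. If $v\in\Lambda$ and $x_v$ is $\eta$-certified for $q+v^\top g$, we call
$$\ell(\lambda)=(v-\lambda)^\top g(x_v)-\eta\tag{2}$$
a *cut generated at $v$*. For an ellipsoid $E=\{c+Bu\mid\|u\|\le1\}$ and a vector $a\ne0$, let $b=B^\top a/\|B^\top a\|$ and define the ellipsoid
$$E^+(a)\triangleq\Big\{c+Bu\ \Big|\ \|u\|^2+\tfrac1{3d}(b^\top u+1)\big(b^\top u-\tfrac1{2d}\big)\le1\Big\}.$$
The search tests $2d$ multipliers near the center of $E$. It refines the inner accuracy only until one of them gives a usable cut.

> **Algorithm 2 (Multiplier search with input $q$ and target $\bar\eta$).** Start with no stored cuts and with $E$ the ball of radius $\rho\sqrt d$ about $0$. Repeat the following round.
>
> 1. Write $E=\{c+Bu\mid\|u\|\le1\}$. Let $V$ consist of the points $c\pm B_r/(4d)$, where $B_r$ ranges over the columns of $B$. Let $Q=\{\lambda\in\Lambda\mid\ell_i(\lambda)\le0\text{ for all stored cuts }\ell_i\}$.
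> 2. If some $v\in V$ violates a defining inequality $\ell\le0$ of $Q$, go to step 6 with this $\ell$.
> 3. For $\eta=\Gamma D^2,\Gamma D^2/2,\dots$, compute for every $v\in V$ a point $x_v$ that is $\eta$-certified for $q+v^\top g$, using Lemma 4.2. Stop at the first $\eta$ for which $W\triangleq\max_{v\in V}\|B^\top g(x_v)\|\ge4d\eta$ or $\eta\le\bar\eta/(4d+2)$.
> 4. For a maximizing $v$, store the cut $\ell$ in (2) together with $x_v$. Denote the stored pairs by $(\ell_i,x^i)$.
> 5. If $\min_{\lambda\in\Lambda}\max_i\ell_i(\lambda)\ge-\bar\eta$, obtain from the dual linear program convex weights $\omega_i$ with $\sum_i\omega_i\ell_i\ge-\bar\eta$ on $\Lambda$, and **return** $\sum_i\omega_ix^i$.
> 6. Replace $E$ by $E^+(\nabla\ell)$.

**Complete method.** The outer loop is recursive regularization [16, 17].

> **Algorithm 3 (Cutting-plane method for Misspecified VI).** Input: $\epsilon$, $\tau$, $x_0\in X$, $\theta_0\in\Theta$.
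>
> 1. Let $R_i=2^{-i}D$ and $\nu_i=\frac{\mu_H}4(R_i/4)^p$. Obtain $\theta_{i+1}$ by running $\lceil16(1+L/\nu_i)\rceil$ iterations of Algorithm 1 on $\Theta$ from $\theta_i$, with operator $H+\nu_i(\cdot-\theta_i)$, $L_G=L+\nu_i$, $\varphi=0$ and $L_\varphi=0$. Set $\hat\theta=\theta_i$ for the first $i$ with $3R_i\le\delta$.
> 2. Set $q_0=0$, $\mu_0=0$, $\mu_i=2^{i-1}\epsilon/(24D^2)$ for $i\ge1$, and $r_i=4^{-i}D$. Let $S$ be the least positive integer with $4^S\mu_1\ge L$.
> 3. For $i=1,\dots,S$, set $q_i=q_{i-1}+\frac{\mu_i-\mu_{i-1}}2\|\cdot-x_{i-1}\|^2$. Let $x_i$ be the output of Algorithm 2 with input $q_i$ and target $\bar\eta_i=\mu_ir_i^2/2$.
> 4. **Return** $\bar x=x_S$.

Since $\mu_1\le L$ and $S$ is minimal, $\mu_i\le L$ for all $i\le S$.

## 4 Convergence Analysis

Assumption 2.1 holds throughout this section. An iteration of Algorithm 1 uses two operator values, two projections and one gradient of $\varphi$. On the primary problem, this gradient requires one product of the transposed constraint Jacobian with a vector. Each certified point also requires one value of $f$. It therefore suffices to count iterations of Algorithm 1.

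**Lemma 4.1 (Inner method).** The point $x_N$ of Algorithm 1 is the mean of a distribution $\pi$ with
$$\Psi_\pi(y)\le\Big(\frac{L_G}N+\frac{2L_\varphi}{N^2}\Big)\|y-x_0\|^2\quad\forall y\in Z.$$

*Proof.* See Appendix A.

For $0<\nu\le\Gamma$, write $T(\nu)\triangleq L/\nu+\sqrt{\Gamma/\nu}$. In the next three lemmas, $Z=X$ and $G=F(\cdot,\hat\theta)$.

**Lemma 4.2 (Cost of a certified point).** Let $\varphi$ be $\mu$-strongly convex with $\Gamma$-Lipschitz gradient, where $0<\mu\le\Gamma$, and let $0<\eta\le\Gamma D^2$. An $\eta$-certified point can be computed in at most $3T(\eta/D^2)$ iterations if $\eta\ge\mu D^2$, and in at most $24T(\mu)\log_2(2\mu D^2/\eta)$ iterations otherwise.

*Proof.* See Appendix B.

The next lemma is the central estimate. Its logarithm involves only $d$ and the relative accuracy $\bar\eta/(\mu D^2)$, and not the size of $\Lambda$.

**Lemma 4.3 (Multiplier search).** Let $0<\bar\eta\le\mu D^2$ and $\chi=\log(2d\mu D^2/\bar\eta)$. Algorithm 2 stops after $\mathcal O(d^2\log(2d\Gamma D^2/\bar\eta))$ rounds and returns a point that is $\bar\eta$-certified for $q+P$. It uses $\mathcal O(d^3\chi^3T(\mu))$ iterations of Algorithm 1. The implied constants are absolute.

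*Proof.* See Appendix C.

**Lemma 4.4 (Penalized Stampacchia gap).** Step 3 of Algorithm 3 uses $\mathcal O(d^3\log^3(2d)\,T(\mu_1))$ iterations, and
$$G(\bar x)^\top(\bar x-y)+P(\bar x)-P(y)\le\epsilon/6\quad\forall y\in X.\tag{3}$$

*Proof.* See Appendix D.

**Lemma 4.5 (Learning).** If continued indefinitely, the sequence in step 1 of Algorithm 3 converges to a point $\theta^*\in\Theta^*$, and $\|\theta_i-\theta^*\|\le3R_i$. Computing $\hat\theta$ takes $\mathcal O(\delta^{-p}+\log(2/\delta))$ iterations, with a constant depending only on $L,D,\mu_H,p$.

*Proof.* See Appendix E.

This limit does not depend on $\epsilon$ or $\tau$. When $\Theta^*$ has more than one element, the metrics refer to this $\theta^*$.

**Theorem 4.6 (Complexity).** Suppose Assumption 2.1 holds. Let $\epsilon\in(0,1]$, $\tau\in[0,1]$ and $s=\sigma+\tau>0$. The output of Algorithm 3 satisfies the following, where $C$ depends only on $L,M,D,\mu_H,p$.

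(i) (Infeasibility) $\mathbf 1^\top[f(\bar x,\theta^*)]_+\le\tau$.

(ii) (Relaxed gap) $\mathrm{Gap}_\tau(\bar x)\le\mathrm{SGap}_\tau(\bar x)\le\epsilon$.

(iii) (Primary cost) The number of values of $F$ and $f$, Jacobian–vector products and projections onto $X$ is at most
$$CJ^3\log^3(2J)\Big(\frac1\epsilon+\sqrt{\frac J{s\epsilon}}\Big).$$

(iv) (Learning cost) The number of values of $H$ and projections onto $\Theta$ is at most
$$C\Big(\Big(\frac J{s\epsilon}\Big)^p+\log\frac{4J}{s\epsilon}\Big).$$

Parts (i)–(iii) hold for any $\theta^*\in\Theta^*$ if step 1 is replaced by any estimate $\hat\theta\in\Theta$ with $\|\hat\theta-\theta^*\|\le\delta=s\epsilon/(24JLMD)$.

*Proof.* See Appendix F.

**Corollary 4.7 (Convergence rate).** Fix $J$. For every sufficiently large budget of $K$ oracle calls, the following guarantees are attained.

(a) (No constraint qualification) For some $\epsilon_K=\mathcal O(K^{-1/\max\{1,2p\}})$,
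$$\mathbf 1^\top[f(\bar x,\theta^*)]_+\le\epsilon_K,\qquad\mathrm{Gap}_{\epsilon_K}(\bar x)\le\mathrm{SGap}_{\epsilon_K}(\bar x)\le\epsilon_K.$$
The constant involves no multiplier or Slater margin. The rate is $\mathcal O(1/K)$ for $p\le1/2$.

(b) (Slater's condition) If $\sigma>0$, then for some $\epsilon_K=\mathcal O(K^{-1/\max\{1,p\}})$,
$$f(\bar x,\theta^*)\le0,\qquad\mathrm{SGap}_{\tau'}(\bar x)\le\epsilon_K+MD\tau'/\sigma\quad\forall\tau'\ge0.$$
The rate is $\mathcal O(1/K)$ for $p\le1$.

(c) (External learner) Given an estimate with a known, sufficiently small error bound $\delta_K$, the conclusions of (a) hold with
$$\epsilon_K=\mathcal O\big(1/K+\min\{\delta_K/\sigma,\sqrt{\delta_K}\}\big).$$
The first entry of the minimum is omitted if $\sigma=0$.

*Proof.* See Appendix F.

**Remark 4.1.** By (c), the rate $\mathcal O(1/K)$ needs only $\delta_K=\mathcal O(1/K)$ under Slater's condition, and $\delta_K=\mathcal O(1/K^2)$ without it. The theorem of [1] assumes Slater's condition together with $\sum_k(k+1)^2\|\theta_k-\theta^*\|^2<\infty$.

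**Remark 4.2.** No horizon has to be fixed. One can run Algorithm 3 for $\epsilon=1,\frac12,\frac14,\dots$ while continuing a single learning sequence. The cost bounds grow geometrically, so the latest completed output has the rates in (a) and (b). For $p\le1/2$ the Slater margin need not be known either. Running with $\sigma=\epsilon$ and $\tau=0$ costs $\mathcal O(1/\epsilon)$, and gives exact feasibility once $\epsilon$ is below the true margin.

**Remark 4.3.** The factor $J^3\log^3(2J)$ is the cost of using only projections. Suppose that proximal steps on $P$ with $g$ linearized are allowed. Appendix A uses only a convex model satisfying (4), so Lemma 4.2 then applies directly to $q_i+P$. Algorithm 2 becomes unnecessary and the factor disappears.

## 5 Lower Bounds

A sharper analysis of the algorithm in [1] cannot give Corollary 4.7(a). Run that algorithm with a fixed penalty $\varrho$ on $X=[-1,1]$, $F\equiv-1$ and $f(x)=bx$, where $b=(\varrho K)^{-1/2}$ and $x_0=1$. While its iterates equal $1$, the multiplier is $\lambda_k=k\varrho b$ and the vector in its primal step is $-1+(k+1)\varrho b^2$. This is nonpositive for $k<K$. Thus $x_1=\dots=x_K=1$ for any step sizes, and the infeasibility is $(\varrho K)^{-1/2}$.

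The next theorem covers all deterministic methods that know $X$ and $\Theta$ and access $F$, $(f,\nabla_xf)$ and $H$ by evaluation. They may interleave learning and decisions in any way.

**Theorem 5.1 (Optimality).** Let $p\ge0$, $\sigma,\tau\in[0,1]$, $s=\sigma+\tau>0$ and $0<\epsilon\le1/24$. Consider the instances of Assumption 2.1 with $J=L=\mu_H=1$, $M=6$ and $D=3$, in all dimensions. Suppose that on each of them a deterministic method returns $x\in\mathcal X_{\tau'}$ with $\mathrm{Gap}_{\tau'}(x)\le\epsilon$, for some $\theta^*\in\Theta^*$ and $\tau'\in[0,\tau]$. Then its worst-case numbers of calls to the three oracles satisfy
$$K_F+1\ge\frac1{32\epsilon},\qquad K_f+1\ge\frac1{16\sqrt{s\epsilon}},\qquad K_H+1\ge\frac1{24(18s\epsilon)^p}.$$

*Proof.* See Appendix G.

The order of the first bound is classical [19, 20]. Adding constraints $f_j\equiv-1$ extends the theorem to any $J$. Together with Theorem 4.6, it shows that for fixed $J$ the total complexity is
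$$\Theta\big(\epsilon^{-1}+(s\epsilon)^{-\max\{p,1/2\}}\big)$$
for both gaps. In particular, the thresholds $p=1/2$ and $p=1$ in Corollary 4.7 are exact.

For $\sigma=0$ and $\tau=\epsilon$, the second bound requires $\Omega(1/\epsilon)$ constraint evaluations. Hence the $\mathcal O(\epsilon^{-1/2})$ constraint count of [7] cannot hold for the relaxed gap uniformly in the Slater margin.

## Appendix: Technical Proofs

### A Proof of Lemma 4.1

Let $\varphi_k$ be the linearization of $\varphi$ at $\tilde x_k$. It is convex and satisfies
$$\varphi_k\le\varphi\le\varphi_k+\tfrac{L_\varphi}2\|\cdot-\tilde x_k\|^2\quad\text{on }Z.\tag{4}$$
The three-point inequalities for the two proximal steps are
$$k\big[G(u_{k-1})^\top(z_k-u_k)+\varphi_k(z_k)-\varphi_k(u_k)\big]\le\tfrac\beta2\big(\|u_k-u_{k-1}\|^2-\|u_k-z_k\|^2-\|z_k-u_{k-1}\|^2\big),$$
$$k\big[G(z_k)^\top(u_k-y)+\varphi_k(u_k)-\varphi_k(y)\big]\le\tfrac\beta2\big(\|y-u_{k-1}\|^2-\|y-u_k\|^2-\|u_k-u_{k-1}\|^2\big).$$
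Lipschitz continuity gives
$$k\big(G(z_k)-G(u_{k-1})\big)^\top(z_k-u_k)\le\tfrac{kL_G}2\big(\|z_k-u_{k-1}\|^2+\|z_k-u_k\|^2\big).$$
Adding these three inequalities and using $\beta-kL_G\ge2L_\varphi$, we obtain
$$k\big[G(z_k)^\top(z_k-y)+\varphi_k(z_k)-\varphi(y)\big]\le\tfrac\beta2\big(\|y-u_{k-1}\|^2-\|y-u_k\|^2\big)-L_\varphi\|z_k-u_{k-1}\|^2.\tag{5}$$

Put $A_k=k(k+1)/2$. Since $x_k-\tilde x_k=\alpha_k(z_k-u_{k-1})$ and $A_k\alpha_k^2\le2$, inequality (4) gives
$$A_k\varphi(x_k)\le A_{k-1}\varphi(x_{k-1})+k\varphi_k(z_k)+L_\varphi\|z_k-u_{k-1}\|^2.\tag{6}$$
Let $\pi$ put mass $k/A_N$ on $z_k$. Its mean is $x_N$. Summing (5) and (6) over $k$ yields $A_N\Psi_\pi(y)\le\frac\beta2\|y-x_0\|^2$, which proves the claim. ∎

### B Proof of Lemma 4.2

For $0<\nu\le\Gamma$ we have $T(\nu)\ge1$. By Lemma 4.1, a run of $\lceil2T(\nu)\rceil\le3T(\nu)$ iterations gives $\Psi_\pi(y)\le\nu\|y-x_0\|^2$. If $\eta\ge\mu D^2$, take $\nu=\eta/D^2$.

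Otherwise take $\nu=\mu/8$, so that a run costs at most $24T(\mu)$ iterations. Let $x^*$ solve $\mathrm{VI}(G,\varphi)$. Lemma 2.1(b) shows that $\Psi_\pi(x^*)\ge0$ and that the output $x$ satisfies $\|x-x^*\|\le\frac12\|x_0-x^*\|$.

Let $y^\circ$ maximize the $\mu$-strongly concave function $\Psi_\pi$ over $X$. Then
$$\tfrac\mu2\|y^\circ-x^*\|^2\le\Psi_\pi(y^\circ)-\Psi_\pi(x^*)\le\Psi_\pi(y^\circ)\le\tfrac\mu8\|y^\circ-x_0\|^2.$$
Hence $\|y^\circ-x_0\|\le2\|x^*-x_0\|$ and $\max_X\Psi_\pi\le\frac\mu2\|x^*-x_0\|^2$.

Now start each run at the previous output. The $k$th output is $2\cdot4^{-k}\mu D^2$-certified, so $\lceil\log_2(\mu D^2/\eta)\rceil$ runs suffice. ∎

### C Proof of Lemma 4.3

Let $E_k$ and $Q_k$ be the ellipsoid and the polytope at the start of round $k$. The sets $Q_k$ are nested. A round is *non-final* if it reaches step 6.

**Step 1: properties of cuts.** Every cut is at most $4\rho JM\le\Gamma D^2$ on $\Lambda$. If $\ell$ and $\ell'$ are generated at $v$ and $v'$, whether stored or not, then Lemma 2.1(a) gives
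$$\ell(v')+\ell'(v)\le0,\tag{7}$$
because the terms in $q$ cancel.

For $v\in V$ and $\lambda\in E$ we have $|(v-\lambda)^\top g(x_v)|\le(1+\frac1{4d})\|B^\top g(x_v)\|$. Therefore a cut of accuracy $\eta$ generated at $v$ satisfies
$$\|B^\top g(x_v)\|<4d\eta\quad\Longrightarrow\quad\ell\ge-(4d+2)\eta\ \text{ on }E.\tag{8}$$

**Step 2: the ellipsoid update.** By its definition, $E^+(a)$ contains every $\lambda\in E$ with
$$a^\top(\lambda-c)\le\|B^\top a\|/(2d).\tag{9}$$
Put $\kappa=1/(3d)$. Completing the square in $b^\top u$ shows that, in the coordinates $u$, the ellipsoid $E^+(a)$ has one semiaxis $R/\sqrt{1+\kappa}$ and $d-1$ semiaxes $R$, where $R^2\le1+\frac\kappa{2d}+\frac{\kappa^2}4$. Thus
$$\Big(\frac{\operatorname{vol}E^+(a)}{\operatorname{vol}E}\Big)^2=\frac{R^{2d}}{1+\kappa}\le\exp\Big(\frac\kappa2+\frac\kappa{12}-\kappa+\frac{\kappa^2}2\Big)\le e^{-\kappa/4}.$$
Each update therefore multiplies the volume by at most $e^{-1/(24d)}$.

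We show by induction that the updates are well defined and that $Q_k\subset E_k$. The inclusion holds for $k=1$. Consider a non-final round $k$ and put $a=\nabla\ell$.

Suppose first that $\ell$ comes from step 2. Then $a\ne0$, since $\ell$ defines $\Lambda$ or was used in an earlier update. If $\ell(\lambda)\le0<\ell(v)$, then $a^\top(\lambda-c)\le a^\top(v-c)\le\|B^\top a\|/(4d)$. So (9) holds.

Suppose next that $\ell$ comes from step 4. The test in step 5 failed, so some $\lambda^\circ\in\Lambda$ has $\ell_i(\lambda^\circ)<-\bar\eta$ for all stored cuts. In particular, $\lambda^\circ\in Q_k\subset E_k$. If $W<4d\eta$, then $\eta\le\bar\eta/(4d+2)$, and (8) gives the contradiction $\ell(\lambda^\circ)\ge-\bar\eta$. Hence $\|B^\top a\|=W\ge4d\eta>0$. Now $\ell(\lambda)\le0$ implies $a^\top(\lambda-c)\le\eta+W/(4d)\le W/(2d)$, which is (9).

In both cases $Q_{k+1}\subset E_{k+1}$.

**Step 3: a volume bound.** Suppose that rounds $k,\dots,k'$ are non-final. Let $Y\subset Q_k$ be a convex body on which every cut stored during these rounds is at most $U>0$. We claim that
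$$k'-k+1\le24d\Big[d\log\Big(1+\frac U{\bar\eta}\Big)+\log\frac{\operatorname{vol}E_k}{\operatorname{vol}Y}\Big].\tag{10}$$
Since the method has not stopped, some $\lambda^\circ\in\Lambda$ has $\ell_i(\lambda^\circ)<-\bar\eta$ for every cut stored up to round $k'$. Put $r=\bar\eta/(\bar\eta+U)$. The set $(1-r)\lambda^\circ+rY$ lies in $Q_k$, and on it each new cut is at most $-(1-r)\bar\eta+rU=0$. It therefore lies in $Q_{k'+1}\subset E_{k'+1}$. Comparing volumes gives
$$r^d\operatorname{vol}Y\le e^{-(k'-k+1)/(24d)}\operatorname{vol}E_k,$$
which is (10).

Take $k=1$, $Y=\Lambda$ and $U=\Gamma D^2$. Since $\operatorname{vol}E_1/\operatorname{vol}\Lambda\le(10\sqrt d)^d$, this proves the stated bound on the number of rounds.

**Step 4: few rounds use high accuracy.** Fix an accuracy $\eta$, and let $k$ be the first round that uses it. Let $Y$ be the convex hull of the test set $V$ of that round. Then $Y\subset Q_k$. Also, $Y$ contains the copy of $E_k$ shrunk about its center by the factor $1/(4d^{3/2})$.

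We claim that every cut $\ell'$ stored in round $k$ or later satisfies $\ell'\le(8d+4)\eta$ on $Y$. If $\eta=\Gamma D^2$, this follows from Step 1.

Otherwise, round $k$ tried the accuracy $2\eta$ and continued. By (8), the cut $\ell_v$ of accuracy $2\eta$ at each $v\in V$ satisfies $\ell_v\ge-(8d+4)\eta$ on $E_k$. The cut $\ell'$ is generated at some $v'\in Q_k\subset E_k$. Hence (7) gives
$$\ell'(v)\le-\ell_v(v')\le(8d+4)\eta\quad\forall v\in V.$$
The claim follows because $\ell'$ is affine.

By (10), the number of rounds that use the accuracy $\eta$ is at most
$$1+24d^2\log\Big(4d^{3/2}\Big(1+\frac{(8d+4)\eta}{\bar\eta}\Big)\Big)=\mathcal O\big(d^2\log(2d(1+\eta/\bar\eta))\big).\tag{11}$$

**Step 5: total cost.** A round computes $2d$ certified points at each accuracy it uses. Every accuracy used exceeds $\bar\eta/(8d+4)$.

There are $\mathcal O(\chi)$ accuracies below $\mu D^2$. By (11), each is used in $\mathcal O(d^2\chi)$ rounds. By Lemma 4.2, each such point costs $\mathcal O(\chi T(\mu))$. These accuracies contribute $\mathcal O(d^3\chi^3T(\mu))$ iterations.

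For each $j\ge0$, at most one accuracy lies in $[2^j\mu D^2,2^{j+1}\mu D^2)$. It is used in $\mathcal O(d^2(\chi+j))$ rounds, and each point costs at most $3\cdot2^{-j/2}T(\mu)$. Summing over $j$ gives $\mathcal O(d^3\chi T(\mu))$.

**Step 6: the output.** Let the stored pair $(\ell_i,x^i)$ have multiplier $v_i$, accuracy $\eta_i$ and distribution $\pi_i$. The distribution $\pi=\sum_i\omega_i\pi_i$ has the output $x$ as its mean. For $y\in X$ and $\lambda\in\Lambda$, convexity and the inequality $P(y)\ge v_i^\top g(y)$ give
$$\mathbb E_\pi[G(z)^\top(z-y)]+q(x)+\lambda^\top g(x)-q(y)-P(y)\le\sum_i\omega_i\big[\eta_i+(\lambda-v_i)^\top g(x^i)\big].$$
The right side equals $-\sum_i\omega_i\ell_i(\lambda)\le\bar\eta$. Maximizing over $\lambda\in\Lambda$ completes the proof. ∎

### D Proof of Lemma 4.4

At stage $i$ we have $\chi=\log(4d\cdot16^i)$ and $T(\mu_i)\le2^{-(i-1)/2}T(\mu_1)$. Summing the bound of Lemma 4.3 over $i$ gives the stated cost.

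Let $x_i^*$ solve $\mathrm{VI}(G,q_i+P)$, so that
$$\big(G(x_i^*)+\nabla q_i(x_i^*)\big)^\top(x_i^*-y)+P(x_i^*)-P(y)\le0\quad\forall y\in X.\tag{12}$$
Lemmas 4.3 and 2.1(b) give $\|x_i-x_i^*\|\le r_i$.

For $i\ge2$, add (12) at $y=x_{i-1}^*$ to the corresponding inequality for $i-1$ at $y=x_i^*$. Monotonicity of $G+\nabla q_{i-1}$ yields $(x_i^*-x_{i-1})^\top(x_{i-1}^*-x_i^*)\ge0$. Hence
$$\|x_i^*-x_{i-1}\|^2+\|x_i^*-x_{i-1}^*\|^2\le\|x_{i-1}^*-x_{i-1}\|^2\le r_{i-1}^2.$$
Also $\|x_1^*-x_0\|\le D=r_0$. It follows that $\|x_S^*-x_{i-1}\|\le\sum_{l\ge i}r_{l-1}=\frac43r_{i-1}$ for $1\le i\le S$, and so
$$\|\nabla q_S(x_S^*)\|\le\tfrac43\sum_{i=1}^S\mu_ir_{i-1}\le\tfrac83\mu_1D.$$

The first inequality of Lemma 2.1(b) and convexity of $q_S$ give
$$\big(G(x_S^*)+\nabla q_S(x_S^*)\big)^\top(\bar x-x_S^*)+P(\bar x)-P(x_S^*)\le\bar\eta_S.$$
Add (12) with $i=S$, and use $\|G(\bar x)-G(x_S^*)\|\le Lr_S\le\mu_1D$ and $\bar\eta_S\le\mu_1D^2/32$. The left side of (3) is then at most
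$$\big(\tfrac1{32}+1+\tfrac83\big)\mu_1D^2\le4\mu_1D^2=\epsilon/6.\qquad∎$$

### E Proof of Lemma 4.5

We show by induction that $\operatorname{dist}(\theta_i,\Theta^*)\le R_i$. This holds for $i=0$. Let $\theta^+$ solve the VI on $\Theta$ with operator $H+\nu_i(\cdot-\theta_i)$. For $\theta^\circ\in\Theta^*$, monotonicity gives $(\theta^+-\theta_i)^\top(\theta^\circ-\theta^+)\ge0$. Hence $\|\theta^+-\theta_i\|\le\operatorname{dist}(\theta_i,\Theta^*)\le R_i$.

Since $\nu_i(\theta_i-\theta^+)\in H(\theta^+)+\mathcal N_\Theta(\theta^+)$, the error bound gives
$$\mu_H\operatorname{dist}(\theta^+,\Theta^*)^{1+p}\le\nu_iR_i=\mu_H(R_i/4)^{1+p}.$$
The regularized operator is $\nu_i$-strongly monotone. By Jensen's inequality and Lemma 4.1,
$$\nu_i\|\theta_{i+1}-\theta^+\|^2\le\Psi_\pi(\theta^+)\le\nu_iR_i^2/16.$$
Therefore $\operatorname{dist}(\theta_{i+1},\Theta^*)\le R_i/2$ and $\|\theta_{i+1}-\theta_i\|\le\frac54R_i$. The sequence converges to some $\theta^*\in\Theta^*$, with $\|\theta_i-\theta^*\|\le\frac52R_i$.

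Stage $i$ costs at most $17+64(L/\mu_H)(4/R_i)^p$ iterations, and it is executed only when $R_i>\delta/3$. Summing proves the cost bound. ∎

### F Proof of Theorem 4.6 and Corollary 4.7

By Lemma 4.5, $\|\hat\theta-\theta^*\|\le\delta$. This is the only property of $\hat\theta$ that we use. Write $\hat w=w(\cdot,\hat\theta)$. By (1),
$$|\hat w-w(\cdot,\theta^*)|\le JL\delta=\zeta,\qquad t-\hat w(\hat x)\ge s-4\zeta\ge s/2.$$

**Infeasibility.** Let $a=[\hat w(\bar x)-t]_+$, $r=a/(a+s/2)$ and $y=(1-r)\bar x+r\hat x$. Convexity gives $P(y)=0$. Moreover,
$$G(\bar x)^\top(\bar x-y)\ge-rMD\ge-2aMD/s=-\rho a/2.$$
Thus (3) gives $\rho a/2\le\epsilon/6=\rho\zeta$, that is, $a\le2\zeta$. Hence $w(\bar x,\theta^*)\le t+3\zeta=\tau$, which is (i).

**Gap.** For $y\in\mathcal X_\tau$ we have $P(y)\le\rho(\tau+\zeta-t)=4\epsilon/6$. By (3) and $P(\bar x)\ge0$,
$$F(\bar x,\theta^*)^\top(\bar x-y)\le\tfrac56\epsilon+L\delta D\le\epsilon,$$
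since $L\delta D\le s\epsilon/24$ and $s\le2$. This is (ii).

**Cost.** We have $d\le J+1$, $\Gamma=\mathcal O(J/s)$ and $T(\mu_1)=24LD^2/\epsilon+D\sqrt{24\Gamma/\epsilon}$. Lemma 4.4 gives (iii), and Lemma 4.5 gives (iv).

**The corollary.** For (a), use $\sigma=0$ and $\tau=\epsilon$. The total cost is $\mathcal O(\epsilon^{-1}+\epsilon^{-2p})$.

For (b), use $\tau=0$. The total cost is $\mathcal O(\epsilon^{-1}+\epsilon^{-p})$. Given $y\in\mathcal X_{\tau'}$, put $r=\tau'/(\tau'+\sigma)$. The point $(1-r)y+r\hat x$ lies in $\mathcal X_0$ and is within $D\tau'/\sigma$ of $y$. This gives the bound on $\mathrm{SGap}_{\tau'}$.

For (c), use $\tau=\epsilon$, so that the primary cost is $\mathcal O(1/\epsilon)$. The requirement $24JLMD\,\delta_K\le\epsilon(\sigma+\epsilon)$ holds once $\epsilon$ exceeds a constant multiple of $\min\{\delta_K/\sigma,\sqrt{\delta_K}\}$. ∎

### G Proof of Theorem 5.1

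**A hidden chain.** Let $K$ be the worst-case number of calls to the oracle under consideration, and put $N=4(K+1)$. Let $\mathcal B$ be the unit ball of $\mathbb R^{2N}$. For orthonormal vectors $v_1,\dots,v_N$, define
$$\mathsf S=\sum_{i<N}v_{i+1}v_i^\top,\qquad A=\tfrac12(I-\mathsf S),\qquad u^*=\frac1{\sqrt N}\sum_{i=1}^Nv_i.$$
Since $\|\mathsf S\|\le1$ and $\mathsf S^N=0$, the matrix $A$ is monotone, $\|A\|\le1$ and $\|A^{-1}\|\le2N$. Also,
$$Au^*=\frac{v_1}{2\sqrt N},\qquad A^\top u^*=\frac{v_N}{2\sqrt N}.$$

In each instance below, only the oracle under consideration depends on the $v_i$. It depends on them only through $A(z-\gamma u^*)$ and $A^\top A(z-\gamma u^*)$, where $z\in\mathbb R^{2N}$ is part of the query and $\gamma$ is a fixed scalar.

Choose $v_1$ arbitrarily. After query $k$, choose $v_{k+1}$ orthogonal to $v_1,\dots,v_k$ and to all queries so far. The $k$th answer then depends only on $v_1,\dots,v_{k+1}$, provided later vectors are also orthogonal to these queries. Pad the run to $K$ queries if necessary.

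When the method returns a point with component $u\in\mathcal B$, choose $v_{K+2},\dots,v_N$ orthogonal to $u$ as well. The dimension $2N$ permits these choices. We obtain an instance consistent with all answers, on which
$$v_N^\top u=0,\qquad u^{*\top}u\le\sqrt{(K+1)/N}=\tfrac12.\tag{13}$$

**Operator calls.** Take $X=\mathcal B$, $F(u)=A(u-u^*)$, $f\equiv-1$, $\Theta=\{0\}$ and $H=0$. The point $y=u^*-v_N/(2\sqrt N)$ lies in $\mathcal B$, and $F(y)=-v_N/(4\sqrt N)$. By (13),
$$\epsilon\ge F(y)^\top(u-y)=\frac1{8N}.$$
This is the first bound.

**An amplifying constraint.** For the other two bounds, take
$$X=[-1,1]\times\mathcal B,\qquad F\equiv(-1,0),\qquad f((\xi,u),\theta^*)=2s\xi+h(u).$$
Here $h$ is convex and attains its minimum $h^*\in[-s,0]$ over $\mathcal B$ at $u^*$. Assumption 2.1(v) holds at $(-1,u^*)$.

For $\tau'\in[0,\tau]$, the point $((\tau'-h^*)/(2s),u^*)$ belongs to $\mathcal X_{\tau'}$. Every $(\xi,u)\in\mathcal X_{\tau'}$ has $\xi\le(\tau'-h(u))/(2s)$. Therefore
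$$\mathrm{Gap}_{\tau'}(\xi,u)\ge\frac{h(u)-h^*}{2s}.\tag{14}$$

**Constraint calls.** Take $h(u)=\frac12\|A(u-u^*)\|^2$, $\Theta=\{0\}$ and $H=0$. Then $h^*=0$, $|f|\le6$, and $\nabla_xf$ is $1$-Lipschitz. By (13), $u^{*\top}A(u-u^*)=-1/(2N)$, so $h(u)\ge1/(8N^2)$. Now (14) gives $\epsilon\ge1/(16sN^2)$, which is the second bound.

**Learning calls.** Let $\gamma=6s\epsilon\le s/4$. Take
$$\Theta=2\gamma\mathcal B,\qquad H(\theta)=A(\theta-\gamma u^*),\qquad f((\xi,u),\theta)=2s\xi-\theta^\top u,$$
and put $\theta^*=\gamma u^*$. Suppose the third bound fails. Then $6N(3\gamma)^p\le1$.

We verify the error bound. Let $r\in H(\theta)+\mathcal N_\Theta(\theta)$. If $\theta$ is interior, then $\|\theta-\theta^*\|\le2N\|r\|$. If $\|\theta\|=2\gamma$, then
$$\theta=(A+\nu I)^{-1}(A\theta^*+r)\quad\text{for some }\nu\ge0.$$
Monotonicity gives $\|(A+\nu I)z\|\ge\|Az\|$ for all $z$. Since the two matrices commute, $\|(A+\nu I)^{-1}A\|\le1$, and also $\|(A+\nu I)^{-1}\|\le2N$. Hence $2\gamma\le\gamma+2N\|r\|$.

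In both cases, using $\|\theta-\theta^*\|\le3\gamma$,
$$\|r\|\ge\frac{\|\theta-\theta^*\|}{6N}\ge\|\theta-\theta^*\|^{1+p}.$$
Thus $\Theta^*=\{\theta^*\}$, and the instance satisfies Assumption 2.1 with the stated constants.

Here $h(u)=-\gamma u^{*\top}u$ and $h^*=-\gamma$. By (13) and (14), the gap of the output is at least $\gamma/(4s)=\frac32\epsilon$. This contradiction proves the third bound. ∎
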